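\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Most Informative Boolean Function Bound for Two Classes of Noise with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on $\{0,1\}^n$, let $Y=X\oplus Z$, and let $f$ be a Boolean function. The recently proved Courtade--Kumar inequality states that $I(f(X);Y)\le 1-h(\alpha)$ when $Z$ is memoryless Bernoulli$(\alpha)$ noise. We show that the same bound holds when the probability of each flip is an arbitrary function of the earlier inputs and outputs with values in $[\alpha,1-\alpha]$, and we find all functions that can attain it for $0<\alpha<\tfrac12$. The level $\alpha$ may also be replaced by identically distributed, arbitrarily dependent random levels that are independent of $X$ and known to the receiver. The sharp bound is then the average of $1-h(\alpha)$. Finally, for any stationary noise independent of $X$ whose flip probabilities given the past lie in $[\tfrac25,\tfrac35]$, we prove that $I(f(X);Y)$ is at most one minus the entropy rate of the noise.
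\end{abstract}

\section{Introduction}

Throughout, $X$ is uniform on $\{0,1\}^n$ and $Y=X\oplus Z$ for a noise vector $Z$. Courtade and Kumar~\cite{ck} conjectured that if $Z$ is i.i.d.\ Bernoulli$(\alpha)$ and independent of $X$, then every Boolean function $f$ satisfies
\begin{align}
I(f(X);Y)\le 1-h(\alpha),\label{eq:ck}
\end{align}
where $h$ is the binary entropy function.\footnote{Information is measured in bits, except in Section~\ref{sec:rate}. We write $X^{i}=(X_1,\ldots,X_i)$.} A dictatorship $f(X)=X_i$ gives equality.

Ordentlich, Shayevitz and Weinstein~\cite{osw} proved that
\[
I(f(X);Y)\le \frac{\log e}{2}(1-2\alpha)^2+9\Big(1-\frac{\log e}{2}\Big)(1-2\alpha)^4
\]
for balanced $f$ and $0\le 1-2\alpha\le 1/\sqrt3$. Samorodnitsky~\cite{sam} then established~\eqref{eq:ck} for $\alpha$ near $\tfrac12$, and Yu~\cite{yu} for balanced $f$ and $0\le 1-2\alpha\le0.914$. The conjecture was settled in 2026, in several independent works~\cite{chen,kt,mb,ks,oa1}. Stronger statements are now known as well, among them a stability theorem~\cite{kt2}, the Hellinger inequality~\cite{oa2}, and the bound of Kramer and Saglam~\cite{ks}, which replaces $1-h(\alpha)$ by
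\[
Q_\alpha(p)\triangleq(1-2\alpha)^2h(p)-4p(1-p)\big[(1-2\alpha)^2-1+h(\alpha)\big]
\]
when $\Pr(f(X)=1)=p$.

All of these results concern memoryless noise. Here we show that the sharp bound survives when the noise has memory of the following kind.

\begin{definition}\label{def:causal}
Let the \emph{state} $S$ be a random variable independent of $X$, and let $\alpha_1,\ldots,\alpha_n\in[0,\tfrac12]$ be functions of $S$. The noise $Z$ is \emph{causal with levels} $\alpha_1,\ldots,\alpha_n$ if, for every $i$, the probability $\Pr(Z_i=1\mid S,X,Z^{i-1})$ depends on $X$ only through $X^{i-1}$ and lies in $[\alpha_i,1-\alpha_i]$.
\end{definition}

With a constant level $\alpha$, this covers every Santha--Vazirani source~\cite{sv}, and so Markov noise of any order with conditional flip probabilities in $[\alpha,1-\alpha]$. It also lets the noise react to past inputs and outputs. Random levels add Gilbert--Elliott channels, correlated fading and bursts of erasures. Our main result is the following.

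\begin{theorem}\label{thm:main}
Let $Z$ be causal with levels $\alpha_1,\ldots,\alpha_n$, each distributed as a random variable $A$ and with arbitrary joint law. For every $f:\{0,1\}^n\to\{0,1\}$ with $\Pr(f(X)=1)=p$,
\begin{align}
I(f(X);Y,S)\le \E\,Q_A(p)\le 1-\E\,h(A).\label{eq:main}
\end{align}
In particular, for every $\alpha\in[0,\tfrac12]$, inequality~\eqref{eq:ck} holds for all causal noise with constant level $\alpha$.
\end{theorem}

The bound is sharp for every joint law of the levels: a dictatorship attains $1-\E h(A)$ when the flip probabilities equal $\alpha_i$. Note that a causal channel need not be a degraded version of the memoryless one, and memory can increase the information carried by a given function. If $Z$ is a stationary symmetric Markov chain with transition probability $\alpha$, then $X_1\oplus X_2$ carries $1-h(\alpha)$ bits, against $1-h(2\alpha(1-\alpha))$ under memoryless noise.

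In Theorem~\ref{thm:main} only the state is averaged over, while the past of the noise is treated in the worst case. Our second result averages over the past as well, provided that the noise is hard enough to predict.

\begin{theorem}\label{thm:rate}
For every $f:\{0,1\}^n\to\{0,1\}$ there are weights $\omega_1,\ldots,\omega_n\ge0$, depending only on $f$ and summing to at most $1$, with the following property. If $Z$ is independent of $X$ and $\Pr(Z_i=1\mid Z^{i-1})\in[\tfrac25,\tfrac35]$ for all $i$, then
\begin{align}
I(f(X);Y)\le\sum_{i=1}^n\omega_i\big(1-H(Z_i\mid Z^{i-1})\big).\label{eq:rate}
\end{align}
If moreover $Z$ is a segment of a stationary process with entropy rate $\overline H$, then $I(f(X);Y)\le1-\overline H$.
\end{theorem}

For ergodic noise, $1-\overline H$ is the capacity of the channel, just as $1-h(\alpha)$ is in~\eqref{eq:ck}.

We prove Theorem~\ref{thm:main} by reducing it to the memoryless theorem of~\cite{ks} in two steps. The first removes the dependence on the past by sorting both $f$ and a dual test function, from the last coordinate to the first. For memoryless noise, sorting was used in~\cite{ck,lm}, and the backward induction resembles the one used in causal optimal transport~\cite{bblz}. The second step shows that equal levels are the most informative. This is a rearrangement inequality of the type due to Lorentz~\cite{lor}, which we prove by the greedy argument of Edmonds~\cite{edm}.

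The proof of Theorem~\ref{thm:rate} does not use~\eqref{eq:ck}. From~\cite{ks} it takes the idea of an induction with a discount factor, and its potential function is the limit of $Q_\alpha/(1-h(\alpha))$ as $\alpha\to\tfrac12$. The induction in~\cite{ks} selects a convenient coordinate, and the noise on the other coordinates is unaffected by it. Here the coordinates must be taken in time order and the future noise depends on the current flip, so a different induction step is needed.

\section{Preliminaries}

From now on bits take the values $\pm1$, so that $Y_i=X_iZ_i$ and $f:\{-1,1\}^n\to\{-1,1\}$. For $\rho=(\rho_1,\ldots,\rho_n)\in[0,1]^n$, let $Y^\rho$ be the output of the memoryless channel that flips $X_i$ with probability $(1-\rho_i)/2$, and let $(T_\rho f)(y)\triangleq\E(f(X)\mid Y^\rho=y)$.

Any $g:\{-1,1\}^n\to\RR$ can be written uniquely as $g=g_0+x_ig_1$, where $g_0$ and $g_1$ do not depend on $x_i$. Define
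\[
\sigma_ig\triangleq g_0+x_i|g_1|,\qquad g^*\triangleq\sigma_1\sigma_2\cdots\sigma_ng .
\]
Thus $\sigma_i$ sorts the two values of $g$ on each edge in direction $i$, and $\sigma_n$ is applied first.

\begin{proposition}[Basic properties of sorting]\label{prop:sort}
\leavevmode
\begin{enumerate}[(i)]
\item $g^*(X)$ and $g(X)$ have the same distribution.
\item $\sigma_i\cdots\sigma_ng$ is nondecreasing in each of $x_i,\ldots,x_n$.
\item If $f^*(x)=x_k$, then $f(x)=x_k\,g(x^{k-1})$ for some Boolean function $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each $\sigma_i$ permutes the values of the function.

(ii) The two sections of $\sigma_ig$ are the pointwise maximum and minimum of the sections of $g$. Hence $\sigma_i$ creates monotonicity in $x_i$ and preserves it in the other coordinates.

(iii) Put $f_i=\sigma_i\cdots\sigma_nf$ and $f_{n+1}=f$. If $f_i$ does not depend on $x_i$, then $f_{i+1}=f_i$. It follows that $f_k=x_k$, and so $f_{k+1}=x_kg$ with $g$ Boolean and not depending on $x_k$. By (ii), both $g$ and $-g$ are nondecreasing in $x_j$ for $j>k$. Therefore $g$ depends only on $x^{k-1}$, and $f=f_{k+1}$.
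\end{proof}

We use the following form of the memoryless result. The inequalities are~\cite[Theorem~1.1]{ks}. The equality case is the stability theorem of~\cite{kt2}, stated as~\cite[Theorem~1.3]{kt}, at zero deficit.

\begin{theorem}[Memoryless noise]\label{thm:iid}
Let $\alpha\in[0,\tfrac12]$ and $\rho=(1-2\alpha,\ldots,1-2\alpha)$. Every Boolean $f$ with $\Pr(f(X)=1)=p$ satisfies
\[
I(f(X);Y^\rho)\le Q_\alpha(p)\le1-h(\alpha).
\]
If $0<\alpha<\tfrac12$ and $I(f(X);Y^\rho)=1-h(\alpha)$, then $f(x)=\pm x_k$ for some $k$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

We first fix the value of the state, and put $\rho_i=1-2\alpha_i$. By Definition~\ref{def:causal}, the joint law of $(X,Y)$ is then
\begin{align}
P(x,y)=\prod_{i=1}^n\frac{1+r_i(x^{i-1},y^{i-1})\,x_iy_i}{4},\qquad |r_i|\le\rho_i,\label{eq:law}
\end{align}
where $r_i$ is the conditional mean of $Z_i$. Summing over $x_n,x_{n-1},\ldots,x_1$ in this order shows that $Y$ is uniform. The next lemma compares the posterior of $f$ with that of $f^*$ under memoryless noise.

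\begin{lemma}\label{lem:convex}
Let $(X,Y)$ have the law~\eqref{eq:law}, let $f$ be Boolean, and put $u(y)=\E(f(X)\mid Y=y)$. For every continuous convex $\Phi:[-1,1]\to\RR$,
\[
\E\,\Phi(u(Y))\le\E\,\Phi\big((T_\rho f^*)(Y^\rho)\big).
\]
In particular, $I(f(X);Y)\le I(f^*(X);Y^\rho)$.
\end{lemma}

We derive it from a bilinear inequality.

\begin{proposition}\label{prop:bilinear}
Under~\eqref{eq:law}, all $f,\theta:\{-1,1\}^n\to\RR$ satisfy
\[
\E\big(f(X)\theta(Y)\big)\le\E\big(f^*(X)\theta^*(Y^\rho)\big).
\]
\end{proposition}

\begin{proof}
Let $P_i$ be the law~\eqref{eq:law} with $r_j$ replaced by the constant $\rho_j$ for all $j\ge i$. Then $P_{n+1}=P$, and $P_1$ is the law of $(X,Y^\rho)$. Put $f_i=\sigma_i\cdots\sigma_nf$ and $\theta_i=\sigma_i\cdots\sigma_n\theta$, with $f_{n+1}=f$ and $\theta_{n+1}=\theta$. It suffices to show that for every $i$,
\begin{align}
\E_{P_{i+1}}\big(f_{i+1}(X)\theta_{i+1}(Y)\big)\le\E_{P_i}\big(f_i(X)\theta_i(Y)\big).\label{eq:hybrid}
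\end{align}

The past $(X^{i-1},Y^{i-1})$ has the same law under $P_{i+1}$ and $P_i$, so we condition on it. Let $X',Y'$ denote the coordinates after $i$. Under both conditional laws, $(X',Y')$ has the same product distribution and is independent of $(X_i,Y_i)$. The bits $X_i$ and $Y_i$ are uniform, with correlation $r_i$ under $P_{i+1}$ and $\rho_i$ under $P_i$.

With the past fixed, write $f_{i+1}=a(x')+x_ib(x')$ and $\theta_{i+1}=c(y')+y_ie(y')$. Then $f_i=a+x_i|b|$ and $\theta_i=c+y_i|e|$. The conditional form of~\eqref{eq:hybrid} is therefore
\begin{align*}
&\E\big(a(X')c(Y')\big)+r_i\,\E\big(b(X')e(Y')\big)\\
&\qquad\le\E\big(a(X')c(Y')\big)+\rho_i\,\E\big|b(X')e(Y')\big|,
\end{align*}
which holds because $|r_i|\le\rho_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
By replacing $\Phi(v)$ with $\Phi(tv)$ and letting $t\uparrow1$, we may assume that $\Phi$ has a finite subgradient at every point of $[-1,1]$. Let $\theta(y)$ be a subgradient at $u(y)$, and put $\Psi(s)=\max_{|v|\le1}(sv-\Phi(v))$. Both $Y$ and $Y^\rho$ are uniform, so $\theta(Y)$ and $\theta^*(Y^\rho)$ have the same distribution. Proposition~\ref{prop:bilinear} gives
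\begin{align*}
\E\,\Phi(u(Y))&=\E\big(f(X)\theta(Y)\big)-\E\,\Psi(\theta(Y))\\
&\le\E\big((T_\rho f^*)(Y^\rho)\,\theta^*(Y^\rho)\big)-\E\,\Psi(\theta^*(Y^\rho))\\
&\le\E\,\Phi\big((T_\rho f^*)(Y^\rho)\big).
\end{align*}
For the last claim, take $\Phi(v)=-h(\frac{1-v}{2})$ and note that $H(f(X))=H(f^*(X))$.
\end{proof}

The function $f^*$ does not depend on the noise, so a single function serves for all values of the state. It remains to average over the levels.

\begin{lemma}\label{lem:state}
Fix a Boolean function $g$, and let $F(\alpha_1,\ldots,\alpha_n)=I(g(X);Y^\rho)$ with $\rho_i=1-2\alpha_i$. If $A_1,\ldots,A_n\in[0,\tfrac12]$ are each distributed as $A$, then
\[
\E\,F(A_1,\ldots,A_n)\le\E\,F(A,\ldots,A).
\]
\end{lemma}

\begin{proof}
Since $F$ is uniformly continuous, we may round to a grid and assume that $A$ takes finitely many values $a_1>\cdots>a_K$. For each $i$, independently, form a cascade of binary symmetric channels
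\[
X_i\to W_{i,K}\to\cdots\to W_{i,1}
\]
with $\Pr(W_{i,k}\ne X_i)=a_k$. Writing $W_i^k=(W_{i,1},\ldots,W_{i,k})$, we have
\[
F(a_{k_1},\ldots,a_{k_n})=I\big(g(X);W_1^{k_1},\ldots,W_n^{k_n}\big).
\]
Order all pairs $(i,k)$ by $k$, breaking ties by $i$, and call a pair \emph{selected} if $k\le k_i$. Expand the right-hand side by the chain rule in this order. A selected pair $(i,k)$ contributes
\[
I\big(g(X);W_{i,k}\mid W_i^{k-1},R\big)=I\big(g(X),R\,;W_{i,k}\mid W_i^{k-1}\big),
\]
where $R$ consists of the earlier selected variables $W_{j,l}$ with $j\ne i$. The equality holds because $R$ is independent of $W_i^k$. The second expression can only grow if $R$ is enlarged to contain all earlier $W_{j,l}$ with $j\ne i$. Call the resulting value $\Delta_{i,k}$; it does not depend on $k_1,\ldots,k_n$. Thus
\[
F(a_{k_1},\ldots,a_{k_n})\le\sum_{i,k}\Delta_{i,k}\,\mathbf 1\{k\le k_i\}.
\]
Equality holds when $k_1=\cdots=k_n$, since the selected pairs then form an initial segment of the order. Taking expectations,
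\[
\E\,F(A_1,\ldots,A_n)\le\sum_{i,k}\Delta_{i,k}\Pr(A\le a_k)=\E\,F(A,\ldots,A).\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:main}. Define $F$ with $g=f^*$. As $S$ is independent of $X$, Lemmas~\ref{lem:convex} and~\ref{lem:state} give
\[
I(f(X);Y,S)=I(f(X);Y\mid S)\le\E\,F(\alpha_1,\ldots,\alpha_n)\le\E\,F(A,\ldots,A).
\]
Since $\Pr(f^*(X)=1)=\Pr(f(X)=1)$, applying Theorem~\ref{thm:iid} for each value of $A$ yields~\eqref{eq:main}.\qed

\begin{remark}
Lemma~\ref{lem:convex} transfers other inequalities too. The Hellinger inequality~\cite{oa2} states that for memoryless noise and every Boolean $f$,
\[
\sqrt{1-(\E f(X))^2}-\E\sqrt{1-u(Y)^2}\le1-2\sqrt{\alpha(1-\alpha)}.
\]
Taking $\Phi(v)=-\sqrt{1-v^2}$ extends it to all causal noise with constant level $\alpha$.
\end{remark}

Memory leaves the optimal value unchanged, but it enlarges the set of optimal functions.

\begin{corollary}[Extremal functions]
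Let $0<\alpha<\tfrac12$. A Boolean function $f$ attains $I(f(X);Y)=1-h(\alpha)$ for some causal noise with constant level $\alpha$ if and only if $f(x)=x_k\,g(x^{k-1})$ for some $k$ and some Boolean function $g$.
\end{corollary}

\begin{proof}
If $f$ attains the bound, then by Lemma~\ref{lem:convex} so does $f^*$ under memoryless noise. As $f^*$ is nondecreasing, Theorem~\ref{thm:iid} forces $f^*(x)=x_k$, and Proposition~\ref{prop:sort}(iii) applies. Conversely, in~\eqref{eq:law} take $r_k=(1-2\alpha)g(x^{k-1})$ and $r_i=0$ for $i\neq k$. Then $f(X)$ and $Y_k$ are uniform bits with correlation $1-2\alpha$, so $I(f(X);Y_k)=1-h(\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

In this section information is measured in nats. Let $h_e=(\ln2)h$, and let $d(a\|b)$ be the binary relative entropy. Define
\[
\psi(t)\triangleq\ln2-h_e\Big(\frac{1-t}{2}\Big),\qquad
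\xi(t)\triangleq\sum_{k\ge1}\frac{t^k}{(k+1)(2k+1)}.
\]
The Taylor series of the entropy reads
\begin{align}
2\psi(t)=t^2\big(1+\xi(t^2)\big),\label{eq:psi}
\end{align}
and so $\beta\triangleq\xi(1)=2\ln2-1$. For $0\le\tau<1$ put
\[
\nu(\tau)\triangleq\frac{\beta-\xi(\tau)}{1-\tau}=\sum_{N\ge1}b_N\tau^{N-1},\qquad
b_N\triangleq\sum_{k\ge N}\frac1{(k+1)(2k+1)}.
\]
Since $\frac1{(k+1)(2k+1)}\le\frac2{4k+1}-\frac2{4k+5}$, we have
\begin{align}
b_N\le\frac{2}{4N+1}.\label{eq:bN}
\end{align}
The total weight of a function with $\Pr(f(X)=1)=p$ will be at most
\[
\Omega(p)\triangleq2h_e(p)-4\beta p(1-p).
\]
With $m=2p-1$, identity~\eqref{eq:psi} gives $\Omega(p)=1-m^2(1+\xi(m^2)-\beta)$. Hence
\begin{align}
4p(1-p)\le\Omega(p)\le1.\label{eq:omega}
\end{align}

Let $p_+,p_-\in[0,1]$, which will be the probabilities of $f(X)=1$ given $X_1=\pm1$. Assume that $p=(p_++p_-)/2\in(0,1)$, and set
\[
\delta=|p_+-p_-|,\quad V=4p(1-p),\quad\tau=\frac{\delta^2}{V},\quad p_w=wp_++(1-w)p_-.
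\]
The average of the two numbers $4p_\pm(1-p_\pm)$ is $V(1-\tau)$. Thus $\tau\le1$, with equality only if $\{p_+,p_-\}=\{0,1\}$. The induction step is contained in the next lemma.

\begin{lemma}\label{lem:step}
Suppose that $\tau<1$, and put $\kappa=\tau\nu(\tau)$. Then
\begin{align}
\tau+\frac{\Omega(p_+)+\Omega(p_-)}{2(1+\kappa)}\le\Omega(p).\label{eq:budget}
\end{align}
Moreover, for all $w\in[\tfrac25,\tfrac35]$ and $a,b\in[0,1]$,
\begin{align}
d\big(wa+(1-w)b\,\|\,p_w\big)\le\frac{w\,d(a\|p_+)+(1-w)\,d(b\|p_-)}{1+\kappa}.\label{eq:mix}
\end{align}
\end{lemma}

Two propositions are needed for~\eqref{eq:mix}. The first reduces it to the cases $a=b=1$ and $a=b=0$, and the second verifies these cases.

\begin{proposition}\label{prop:corners}
Let $w\in(0,1)$ and $\kappa\ge0$. Suppose that
\begin{align}
q_+^{\,w}\,q_-^{\,1-w}\le\big(wq_++(1-w)q_-\big)^{1+\kappa}\label{eq:corner}
\end{align}
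holds both for $q_\pm=p_\pm$ and for $q_\pm=1-p_\pm$. Then~\eqref{eq:mix} holds for all $a,b\in[0,1]$.
\end{proposition}

\begin{proof}
For $\kappa=0$ this is the convexity of $d$, so let $\gamma=1+\kappa>1$. Write $\bar c=1-c$, and for $t>0$ define
\[
\Theta(t)=\gamma\ln(p_wt+\bar p_w)-w\ln(p_+t^\gamma+\bar p_+)-\bar w\ln(p_-t^\gamma+\bar p_-).
\]
We claim that $\Theta\ge0$. We have $\Theta(1)=\Theta'(1)=0$, and by~\eqref{eq:corner} the limits of $\Theta$ at $0$ and at $\infty$ lie in $[0,\infty]$. Clearing denominators shows that $\Theta'(t)$ has the sign of
\[
c_1t-c_2t^\gamma+c_3t^{\gamma+1}-c_4t^{2\gamma},
\]
where
\begin{align*}
c_1&=p_w\bar p_+\bar p_-\ge0,& c_2&=\bar p_w(wp_+\bar p_-+\bar wp_-\bar p_+)>0,\\
c_4&=\bar p_wp_+p_-\ge0,& c_3&=p_w(w\bar p_+p_-+\bar w\bar p_-p_+)>0.
\end{align*}
A nontrivial combination of $k$ distinct real powers of $t$ has at most $k-1$ positive zeros. So $\Theta$ has at most $1+\mathbf1\{c_1>0\}+\mathbf1\{c_4>0\}$ critical points.

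If $c_1>0$, then $\Theta$ initially increases from a nonnegative limit, so it has a critical point in $(0,1)$ at which it is positive. If $c_4>0$, then $\Theta$ eventually decreases to a nonnegative limit, so it has such a point in $(1,\infty)$. Together with $t=1$, these exhaust the critical points. A negative value of $\Theta$ would force a negative minimum, which would be a further critical point. This proves the claim.

Now use the formula $d(a\|q)=\sup_{t>0}\,[a\ln t-\ln(qt+\bar q)]$. For every $t>0$, the claim gives
\begin{align*}
&\gamma\big[(wa+\bar wb)\ln t-\ln(p_wt+\bar p_w)\big]\\
&\quad\le w\big[a\ln t^\gamma-\ln(p_+t^\gamma+\bar p_+)\big]+\bar w\big[b\ln t^\gamma-\ln(p_-t^\gamma+\bar p_-)\big]\\
&\quad\le w\,d(a\|p_+)+\bar w\,d(b\|p_-).
\end{align*}
Taking the supremum over $t$ proves~\eqref{eq:mix}.
\end{proof}

\begin{proposition}\label{prop:check}
If $\tau<1$, $\kappa=\tau\nu(\tau)$ and $w\in[\tfrac25,\tfrac35]$, then~\eqref{eq:corner} holds both for $q_\pm=p_\pm$ and for $q_\pm=1-p_\pm$.
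\end{proposition}

\begin{proof}
By symmetry we may write $q_\pm=q(1\pm\eta)$ with $\eta\in[0,1]$, and $w=(1+\rho)/2$ with $|\rho|\le\tfrac15$. If $\eta=0$ then $\kappa=0$, and if $\eta=1$ then the left side of~\eqref{eq:corner} vanishes. So let $0<\eta<1$. Put $v=(1-q)/q$ and $\ell=\ln(1/q)=\ln(1+v)$. Then $\eta^2=\tau v$. Also $q_+\le1$ gives $v\ge\eta$, and hence $v\ge\tau$.

After taking logarithms, \eqref{eq:corner} becomes $G_\rho\ge\kappa\,(\ell-\ln(1+\rho\eta))$, where
\begin{align*}
G_\rho&\triangleq\ln(1+\rho\eta)-w\ln(1+\eta)-(1-w)\ln(1-\eta)\\
&=(1-\rho^2)\int_0^\eta\frac{t\,dt}{(1-t^2)(1+\rho t)}.
\end{align*}
We prove this through the chain of inequalities
\begin{align}
\frac{G_\rho}{\ell-\ln(1+\rho\eta)}\ge(1-|\rho|)\frac{G_0}{\ell}\ge\frac25\cdot\frac{-\ln(1-\tau^2)}{\ln(1+\tau)}\ge\kappa.\label{eq:chain}
\end{align}

\emph{First inequality.} For $\rho\ge0$ we have $G_\rho\ge(1-\rho)G_0$, and the denominator on the left lies in $(0,\ell]$. Now let $\rho=-\varepsilon<0$. The probability density proportional to $t/(1-t^2)$ on $[0,\eta]$ has mean at least $2\eta/3$, since $1/(1-t^2)$ is increasing. By Jensen's inequality,
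\[
G_\rho\ge\frac{(1-\varepsilon^2)\,G_0}{1-2\varepsilon\eta/3}.
\]
For $0\le s\le\tfrac15$ we have $-\ln(1-s)\le s+\frac{s^2}{2(1-s)}\le\frac{s}{1-2s/3}$. Also $\ell\ge\ln(1+\eta)\ge\frac{2\eta}{2+\eta}$, so $\eta\le(1+2\eta/3)\ell$. Therefore
\[
\ell-\ln(1-\varepsilon\eta)\le\ell+\frac{\varepsilon(1+2\eta/3)\,\ell}{1-2\varepsilon\eta/3}=\frac{(1+\varepsilon)\,\ell}{1-2\varepsilon\eta/3}.
\]
Dividing the last two displays gives the first inequality.

\emph{Second inequality.} We have $2G_0/\ell=-\ln(1-\tau v)/\ln(1+v)$. This increases with $v$, because the numerator is convex, the denominator is concave, and both vanish at $v=0$. Now use $v\ge\tau$ and $1-|\rho|\ge\tfrac45$.

\emph{Third inequality.} The function $\tau/\ln(1+\tau)=\int_0^1(1+\tau)^s\,ds$ has quadratic Taylor polynomial $1+\tau/2-\tau^2/12$ and a decreasing third derivative. The remainder divided by $\tau^3$ is thus decreasing, and at $\tau=1$ it equals $1/\ln2-17/12>1/40$. Consequently
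\begin{align*}
\frac{-\ln(1-\tau^2)}{\ln(1+\tau)}&=\frac{-\ln(1-\tau)}{\ln(1+\tau)}-1\\
&\ge\Big(1+\frac\tau2-\frac{\tau^2}{12}+\frac{\tau^3}{40}\Big)\sum_{N\ge0}\frac{\tau^N}{N+1}-1=\sum_{N\ge1}e_N\tau^N,
\end{align*}
where $e_1=1$, $e_2=\tfrac12$, $e_3=\tfrac25$, and for $N\ge4$,
\[
Ne_N\ge\frac N{N+1}+\frac12-\frac{N}{12(N-1)}+\frac1{40}.
\]
The right side increases with $N$. It exceeds $\tfrac65$ at $N=4$ and $\tfrac54$ at $N=5$. Hence $e_N\ge5/(4N+1)$ for all $N\ge4$, and~\eqref{eq:bN} gives $\tfrac25e_N\ge b_N$ for these $N$. For the remaining terms, $b_1=\beta<0.3863$, $b_2=b_1-\tfrac16<0.2197$ and $b_3=b_2-\tfrac1{15}<0.153$. Since $\kappa=\sum_{N\ge1}b_N\tau^N$, we get
\[
\frac25\sum_{N\ge1}e_N\tau^N-\kappa\ge\tau\,(0.0137-0.0197\,\tau+0.007\,\tau^2).
\]
The quadratic factor decreases on $[0,1]$ and equals $0.001$ at $\tau=1$. This completes~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
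Inequality~\eqref{eq:mix} follows from Propositions~\ref{prop:corners} and~\ref{prop:check}. For~\eqref{eq:budget}, put $\eta_1=\delta/(2p)$ and $\eta_2=\delta/(2(1-p))$. Both lie in $[0,1]$, and
\begin{align}
p\,\eta_1^2=\tau(1-p),\qquad(1-p)\,\eta_2^2=\tau p.\label{eq:eta}
\end{align}
Let $J$ be the mutual information between a uniform sign and a bit that equals $1$ with probability $p_\pm$ given that sign. Computing it in both directions,
\[
J=h_e(p)-\frac{h_e(p_+)+h_e(p_-)}2=p\,\psi(\eta_1)+(1-p)\,\psi(\eta_2).
\]
By~\eqref{eq:eta}, $(1-p)\eta_1^2+p\eta_2^2=\tau(4/V-3)\ge\tau+4\tau(1-V)$. The function $\xi$ is convex and increasing, so using~\eqref{eq:psi} and the tangent to $\xi$ at $\tau$,
\begin{align*}
2J&=\tau+\tau\big[(1-p)\xi(\eta_1^2)+p\,\xi(\eta_2^2)\big]\\
&\ge\tau+\tau\big[\xi(\tau)+4(1-V)\tau\xi'(\tau)\big].
\end{align*}
Next, $\nu(\tau)\le\beta+4\tau\xi'(\tau)$. Indeed the constant terms agree, and for $k\ge1$ the bound~\eqref{eq:bN} gives $b_{k+1}\le\frac{2}{4k+5}\le\frac{4k}{(k+1)(2k+1)}$. Combining these facts with~\eqref{eq:omega},
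\begin{align*}
\frac{\Omega(p_+)+\Omega(p_-)}2-\big(\Omega(p)-\tau\big)&=\tau-2J+\beta\tau V\\
&\le\tau\big[\beta-\xi(\tau)-(1-V)(\beta+4\tau\xi'(\tau))\big]\\
&\le\tau\nu(\tau)\big[(1-\tau)-(1-V)\big]\\
&\le\kappa\big(\Omega(p)-\tau\big).
\end{align*}
This is equivalent to~\eqref{eq:budget}.
\end{proof}

We now prove Theorem~\ref{thm:rate}. Put $r_i=\E(Z_i\mid Z^{i-1})$, so that $|r_i|\le\tfrac15$ and $\ln2-H(Z_i\mid Z^{i-1})=\E\psi(r_i)$. By induction on $n$, we construct weights $\omega_i(f)\ge0$ that do not depend on the noise and satisfy
\begin{align}
\sum_i\omega_i(f)\le\Omega(p),\qquad I(f(X);Y)\le\sum_i\omega_i(f)\,\E\psi(r_i),\label{eq:ind}
\end{align}
where $p=\Pr(f(X)=1)$.

For constant $f$, which includes the case $n=0$, take all weights to be zero. For $f=\pm x_1$, take $\omega_1=1$ and the other weights zero. In all other cases, let $f_\pm$ be the restrictions of $f$ to $x_1=\pm1$, and let $p_\pm=\Pr(f_\pm=1)$. Then $\tau<1$, and we set
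\[
\omega_1(f)=\tau,\qquad\omega_i(f)=\frac{\omega_i(f_+)+\omega_i(f_-)}{2(1+\kappa)}\quad(i\ge2).
\]
The first inequality in~\eqref{eq:ind} follows from~\eqref{eq:budget}.

For the second, let a prime denote coordinates $2,\ldots,n$, and write
\[
I(f(X);Y)=I(f(X);Y_1)+I(f(X);Y'\mid Y_1).
\]
Given $f(X)=1$, the mean of $Y_1$ is $\pm r_1\eta_1$, and given $f(X)=-1$ it is $\pm r_1\eta_2$. By~\eqref{eq:psi}, $\psi(r\eta)\le\eta^2\psi(r)$ for $\eta\in[0,1]$. Using~\eqref{eq:eta}, we obtain
\begin{align}
I(f(X);Y_1)=p\,\psi(r_1\eta_1)+(1-p)\,\psi(r_1\eta_2)\le\tau\,\psi(r_1).\label{eq:first}
\end{align}

For signs $x$ and $z$, let $\pi(z)=\Pr(Z_1=z)$ and
\[
u_{x,z}(y')=\Pr\big(f_x(y'Z')=1\mid Z_1=z\big),\qquad I_{x,z}=\E\,d\big(u_{x,z}(Y')\,\|\,p_x\big),
\]
where $y'Z'$ is the coordinatewise product. Then $I_{x,z}$ is the information carried by $f_x$ when the noise has the law of $Z'$ given $Z_1=z$. This law satisfies the hypothesis of the theorem, so by induction
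\[
I_{x,z}\le\sum_{i\ge2}\omega_i(f_x)\,\E\big(\psi(r_i)\mid Z_1=z\big).
\]
The output $Y$ is uniform and independent of $Z$. Hence
\[
\Pr\big(f(X)=1\mid Y_1=y,\,Y'=y'\big)=\sum_z\pi(z)\,u_{yz,z}(y'),
\]
and the average of this over $y'$ is $p_w$ with $w=\pi(y)\in[\tfrac25,\tfrac35]$. Apply~\eqref{eq:mix} for each $(y,y')$ and average. For fixed $z$, the sign $yz$ runs over both values as $y$ does, so
\[
I(f(X);Y'\mid Y_1)\le\sum_z\pi(z)\,\frac{I_{+,z}+I_{-,z}}{2(1+\kappa)}\le\sum_{i\ge2}\omega_i(f)\,\E\psi(r_i).
\]
Adding~\eqref{eq:first} proves~\eqref{eq:ind}. Since $\Omega\le1$, this gives~\eqref{eq:rate} with weights summing to at most $1$. For stationary noise, each $H(Z_i\mid Z^{i-1})$ is at least the entropy rate, which gives the last assertion of the theorem.\qed

\section{Discussion}

We close with two comments on the hypotheses.

First, causality cannot be dropped from Theorem~\ref{thm:main}, even by letting the $i$th flip probability depend on $X_i$ in addition to the past. Let $Y_1,\ldots,Y_n$ be conditionally independent given $X$, each equal to $X_1$ with probability $1-\alpha>\tfrac12$. Every conditional flip probability is then $\alpha$ or $1-\alpha$, yet $I(X_1;Y)\to1$ as $n\to\infty$.

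Second, we do not know whether the restriction to $[\tfrac25,\tfrac35]$ in Theorem~\ref{thm:rate} is necessary. It enters only through Proposition~\ref{prop:check}. Without it, the induction still runs if~\eqref{eq:mix} is replaced by the convexity of $d$, and~\eqref{eq:first} by $I(f(X);Y_1)\le r_1^2I(f(X);X_1)$. Since $r^2\le2\psi(r)$, this gives, for every noise independent of $X$,
\[
I(f(X);Y)\le\sum_iI(f(X);X_i\mid X^{i-1})\,\E r_i^2\le2\ln2\cdot\max_i\big(1-H(Z_i\mid Z^{i-1})\big).
\]
Thus $I(f(X);Y)\le2\ln2\,(1-\overline H)$ for all stationary noise independent of $X$. Whether the factor $2\ln2\approx1.386$ can always be removed remains open.

\end{document}
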